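# Optimal generalization with perceptrons when the structure of phase- and pattern-space is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher perceptron classifies correlated Gaussian patterns in $N$ dimensions. The student receives $\alpha N$ labelled and $\beta N$ unlabelled patterns, and knows neither the correlations nor the teacher's alignment with them. For every covariance of bounded condition number and every teacher, we determine the smallest limiting error of any learning algorithm without preferred directions in input space. This class includes fully connected networks of any size trained by gradient descent. A single polynomial-time algorithm, whose output is a simple perceptron, attains the optimum for all these tasks. The main step shows that, given the overlaps of the patterns, the teacher's fields are Gaussian in the sense of entropy per pattern, with an explicit covariance. This also identifies the optimal student for multilayer teachers. Finally we obtain the exact minimax learning curve over all algorithms and all Gaussian correlations.

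## 1 Introduction

For uncorrelated patterns and a random teacher, the optimal learning curve of the perceptron was found by Opper and Haussler [2] and proved by Barbier et al. [3]. Dirscherl, Schottky and Krey [1] let both the patterns and the teacher be correlated, with common eigenvectors. They found that a student who is told this structure does considerably better at intermediate $\alpha$. Their central question was how a learning process can make the best use of such structure. For two known segments they proposed to estimate it from the examples, but they doubted that this could be done in general.

The general case is hard because the eigenvectors contain of order $N^2$ parameters. They cannot be recovered from of order $N$ patterns, although the patterns do carry some information on them. A student with no prior knowledge of the eigenvectors treats all orthonormal bases alike, and we call such a student *equivariant*. Examples are Hebbian and maximal-stability learning, Gibbs and Bayes learning with the uniform prior, and radial kernel machines, with or without principal-component preprocessing. So is gradient descent on any network with a fully connected, isotropically initialized first layer [4,5].

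We determine the error of the best equivariant student, task by task, and construct a student that attains it (Theorem 1). The underlying description of the teacher's fields (Theorem 2) also applies to multilayer teachers (Theorem 3). The worst case over all tasks is given in Theorem 4. Without unlabelled patterns, ignorance of the correlations then costs $N\sin^2(\pi\epsilon)$ additional examples at error $\epsilon$.

Earlier work covers other parts of this question. Lower bounds for equivariant students are known up to constants [4], and sharply for isotropic regression [5]. Exact curves for correlated patterns are known for prescribed convex algorithms [6]. In linear regression, the optimum within the class of spectral filters has been studied in [7]. For rotation-invariant designs there are replica predictions [8] and message-passing algorithms [9]; the recent work [10] attains the conjectured optimal errors. As far as we know, the optimum over all equivariant classifiers has not been obtained for correlated patterns.

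We borrow several ideas. The function $h$ below is an eigenvector overlap of Ledoit–Péché type [11], and changing the spectrum of a kernel with unlabelled data goes back to [12]. Equations (5) have the form found in [8], and the iteration of Section 4 is that of [9]. Section 5.1 uses the area argument of [13]. The proof in Section 3 is inspired by local relaxation in random matrix theory [14].

## 2 Basic Definitions

The patterns $\xi^1,\dots,\xi^n\in\mathbb R^N$ are independent with law $\mathcal N(0,C)$, and form the rows of $X$. (The patterns in [1] are binary; here they are Gaussian throughout.) The teacher $B$ is deterministic, with $B^TCB=1$. Its fields are $z=XB$, and the labels are $y_i=\operatorname{sign}z_i$. The student sees $X$ and $y_1,\dots,y_p$, where $p<n$, and must predict $y_n$. We let
$$p/N\to\alpha>0,\qquad n/N\to\gamma=\alpha+\beta,\qquad \beta\ge0 .$$
Ordinary supervised learning is the case $n=p+1$.

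Let $C$ have eigenvectors $e_k$ and eigenvalues $\lambda_k$ in a fixed interval $[c,c']\subset(0,\infty)$. We assume the weak limits
$$\frac1N\sum_k\delta_{\lambda_k}\to\rho,\qquad \sum_k\lambda_k\,(B^Te_k)(e_k^TB)\,\delta_{\lambda_k}\to\tau . \tag{1}$$
They always exist along subsequences. No relation between $\tau$ and $\rho$ is required.

A student, possibly randomized, is *equivariant* if the law of its answer is unchanged under $X\to XO$ for all orthogonal $O$. Equivalently, it uses $X$ only through the overlap matrix
$$G=XX^T/N .$$
Let $\epsilon_N^{\rm opt}$ be the least error probability of such a student, who may be tailored to $(C,B)$. It is the Bayes error for predicting $y_n$ from $(G,y_1,\dots,y_p)$. It is also the least error of an *arbitrary* student when the whole task is rotated by an unknown Haar-distributed matrix.

### 2.1 Spectra

Define $\mu_N$ and $\nu_N$ by $\int F\,d\mu_N=n^{-1}\operatorname{tr}F(G)$ and $\int F\,d\nu_N=n^{-1}z^TF(G)z$. Limits of random quantities are in probability. We use the following known facts.

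The norm $\|G\|$ is bounded by a constant with probability tending to one. By [15], $\mu_N\to\mu$, where the Stieltjes transform $m(\zeta)$ of $\mu$, for $\operatorname{Im}\zeta>0$, is the only solution in the upper half-plane of
$$\zeta=-\frac1m+\int\frac{\lambda\,\rho(d\lambda)}{1+\gamma\lambda m}. \tag{2}$$
It extends continuously to real $s>0$, and $\mu=(1-1/\gamma)_+\delta_0+\pi^{-1}\operatorname{Im}m(s)\,ds$. By [16], the matrix elements of $(X^TX/N-\zeta)^{-1}$ between bounded deterministic vectors are asymptotically those of $-\zeta^{-1}(1+\gamma mC)^{-1}$.

Since $X^T(G-\zeta)^{-1}X/N=1+\zeta(X^TX/N-\zeta)^{-1}$, it follows that $\nu_N\to\nu$, with Stieltjes transform $m\int(1+\gamma\lambda m)^{-1}\tau(d\lambda)$. The integral has negative imaginary part, so $\nu\ne\mu$. On $\mathcal O=\{s>0:\operatorname{Im}m(s)>0\}$ put
$$h(s)=\int\frac{\tau(d\lambda)}{|1+\gamma\lambda m(s)|^2}, \tag{3}$$
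and put $h=0$ elsewhere. The bound $\nu_N([0,s])\le s|B|^2N/n$ shows that $\nu$ has no atom at zero. Stieltjes inversion therefore gives $\nu=h\mu+\nu_{\rm sing}$, with $\nu_{\rm sing}$ singular with respect to $\mu$. In particular $\int h\,d\mu\le1$.

**Lemma 1.** *The law of $h$ under $\mu$ is weakly continuous in $(\gamma,\rho,\tau)$, for $\rho$ and finite $\tau$ supported in a fixed compact subset of $(0,\infty)$.*

*Proof.* Let $(\gamma_j,\rho_j,\tau_j)$ converge. Take $s\in\mathcal O$ and a small disc around $m(s)$ in the upper half-plane. By Rouché's theorem, the $j$-th equation (2) has a root in this disc for all large $j$ and all $\zeta$ near $s$. For $\operatorname{Im}\zeta>0$ this root is $m_j(\zeta)$. Hence $m_j(s)\to m(s)$, so the densities and the functions $h_j$ converge pointwise on $\mathcal O$. The masses at zero converge too, and Scheffé's lemma finishes the proof. ∎

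### 2.2 The learning curve

For $\Lambda>0$ define
$$\psi(\Lambda)=\int\frac{\Lambda h}{1+\Lambda h}\,d\mu,\qquad V(\Lambda)=\frac{\psi(\Lambda)}{\Lambda\,(1-\psi(\Lambda))}. \tag{4}$$
The function $\psi$ increases strictly from $0$. The number $V$ is the mean of $h$ under weights proportional to $(1+\Lambda h)^{-1}$, so it is nonincreasing in $\Lambda$. Moreover $V<1$, because $\int h\,d\mu\le1$ and $h\not\equiv1$.

Let $a:(0,1]\to(0,1)$ be continuous and increasing, with $a(0+)=0$. Then
$$v=V(\Lambda),\qquad \psi(\Lambda)=a(v) \tag{5}$$
has exactly one solution. Indeed, $\psi-a\circ V$ is strictly increasing and negative near $0$. It is eventually positive, since $V\to0$ if $\mu(h=0)>0$, and $\psi\to1$ otherwise. Strict monotonicity also makes the solution continuous in $a$ and in the law of $h$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $\Omega\sim\mathcal N(0,1-v)$, put
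$$A(v)=\mathbb E\,\chi(\Omega/\sqrt v),\qquad \chi=\frac{\varphi^2}{\Phi(1-\Phi)} . \tag{6}$$
The function $\chi$ is even, and it is log-concave because $(-\ln\Phi)''<1$. Thus $A$ increases from $0$ to $2/\pi$. As $v\to0$ we have $A(v)\sim A_*\sqrt v$, where $A_*=(2\pi)^{-1/2}\int\chi\approx0.7206$.

**Theorem 1.** *Let $v$ solve (5) with $a=(\alpha/\gamma)A$. Then*
$$\lim_{N\to\infty}\epsilon_N^{\rm opt}=\epsilon(\alpha,\beta):=\frac1\pi\arcsin\sqrt v . \tag{7}$$
*Moreover, one equivariant algorithm, independent of $C,B,\rho,\tau$, attains this limit for every sequence of tasks satisfying (1). It computes a vector $J$ from the first $n-1$ patterns and the labels, and answers $\operatorname{sign}(J\cdot\xi^n)$. It needs polynomially many arithmetic operations and evaluations of $\varphi/\Phi$.*

The proof is completed in Section 5.1.

## 3 The teacher's fields

In this section the teacher may have any fixed number $K$ of hidden units. Then $B$ is an $N\times K$ matrix with $B^TCB=1$, and $\tau,\nu,h$ take values in the positive semidefinite $K\times K$ matrices. Formula (3), the decomposition of $\nu$ and Lemma 1 remain valid.

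We write $H$ for entropy, discrete or differential, and $D$ for relative entropy. For a positive definite matrix function $\kappa(s)$, let $\mathcal N_\kappa$ be the following Gaussian law on $n\times K$ matrices. The components along orthonormal eigenvectors of $G$ are independent and centred, with covariance $\kappa(s)$ at eigenvalue $s$.

**Theorem 2.** *Let $Y=z+\sigma\Gamma$, with $\sigma>0$ and independent standard Gaussian noise $\Gamma$. Then*
$$\lim\frac1nH(Y\mid G)=\frac12\int\ln\det\big[2\pi e\,(h+\sigma^2)\big]\,d\mu . \tag{8}$$
*For each $\delta>0$ there is a bounded continuous $\kappa\ge\sigma^2$, obtained by truncating and smoothing $h+\sigma^2$ as below, with*
$$\limsup\frac1n\,\mathbb E\,D\big({\rm Law}(Y\mid G)\,\|\,\mathcal N_\kappa\big)\le\delta . \tag{9}$$

*Proof.* For bounded continuous $\kappa\ge\sigma^2$, the cross-entropy $-n^{-1}\mathbb E\ln\mathcal N_\kappa(Y)$ tends to
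$$\frac12\int\ln\det(2\pi\kappa)\,d\mu+\frac12\int\operatorname{tr}\big[\kappa^{-1}(d\nu+\sigma^2d\mu)\big].$$
Take $\kappa=\min(h,M)+\sigma^2$, except that $\kappa=M+\sigma^2$ on a $\mu$-null set carrying $\nu_{\rm sing}$. As $M\to\infty$, the displayed expression tends to the right side of (8). By Lusin's theorem, $\kappa$ can be made continuous at arbitrarily small cost. Cross-entropy is entropy plus relative entropy, so both claims follow once we prove the lower bound in (8). We work along a subsequence realizing the lower limit.

*Step 1: removing a little noise from the patterns.* Fix $t_0\in(0,c/2)$ so small that $\sigma_0^2:=\sigma^2-t_0/(c-t_0)\ge\sigma^2/2$. For $0\le t\le t_0$, let $(X_t,Y)$ have independent Gaussian rows, with pattern covariance $C-t$ and with the original cross-covariance $CB$. Then
$$Y=z_t+\text{noise},\qquad z_t=X_t(C-t)^{-1}CB .$$
The noise is independent of $X_t$, and its rows have covariance at least $\sigma_0^2$. We can realize $X_t$ as $X_{t_0}$ plus an independent matrix Brownian motion at time $t_0-t$, and take $X_0=X$.

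Let $O$ be an independent Haar matrix, and let $p_t(Y|x)$ be the conditional density of $Y$ given $X_tO=x$. It is smooth and positive, and
$$p_t(RY\,|\,RxO')=p_t(Y|x)\quad\text{for all orthogonal }R,O' . \tag{10}$$
In particular it is the conditional density given $G_t=X_tX_t^T/N$.

The process $X_tO$ also has Brownian increments. Apply de Bruijn's identity to it, with and without conditioning on $Y$, and subtract. This gives
$$\frac d{dt}I(Y;G_t)=\frac12\,\mathbb E\|S_t\|_{\rm HS}^2,\qquad S_t=\nabla_x\ln p_t(Y|x)\big|_{x=X_tO}.$$
Since $0\le I(Y;G_t)\le I(Y;X_{t_0})\le\frac{nK}2\ln\frac{1+\sigma^2}{\sigma_0^2}$, there is a $t=t_N\in[0,t_0]$ with
$$\mathbb E\|S_t\|_{\rm HS}^2\le{\rm const}\cdot n/t_0,\qquad H(Y|G)\ge H(Y|G_t). \tag{11}$$

Pass to a subsequence on which $t_N\to t_*$. Section 2.1 applies to $(G_t,z_t)$, with $\rho$ and $\tau$ replaced by the images of $\rho$ and $\frac\lambda{\lambda-t_*}\tau$ under $\lambda\mapsto\lambda-t_*$. Call the resulting limits $\mu_*,\nu_*,h_*$.

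*Step 2: mixing nearby eigenvectors costs little entropy.* Let $x=X_tO=\sum_id_iu_iw_i^T$ be the singular value decomposition. Divide a fixed interval $(0,M']$, containing the limiting range of the positive $d_i/\sqrt N$, into $O(1/\eta)$ bins of length at most $\eta$. We identify bins with the corresponding sets of eigenvalues, and choose their endpoints away from atoms of $\nu_*$.

Call a bin *full* if it contains $k\ge\eta^{3/2}n$ singular values. Let $R$ act by independent Haar elements of $SO(k)$ on the spans of the $u_i$ in the full bins, and as the identity elsewhere.

Put $L_{ij}=u_iu_j^T-u_ju_i^T$ and $L'_{ij}=w_iw_j^T-w_jw_i^T$. By (10),
$$\frac d{d\theta}\ln p_t(e^{\theta L_{ij}}Y|x)\Big|_{\theta=0}=\langle S_t,\,xL'_{ij}-L_{ij}x\rangle=(d_i-d_j)\,(u_i^TS_tw_j+u_j^TS_tw_i).$$
The squares of these derivatives, summed over pairs $i<j$ in a common bin, are at most $2\eta^2N\|S_t\|^2_{\rm HS}$.

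With the $L_{ij}$ orthonormal, $SO(k)$ has Ricci curvature $(k-2)/2$. The Bakry–Émery inequality [17] therefore reads
$$\int f\ln\frac f{\int f}\le\frac1{k-2}\int f\sum_{i<j}(\partial_{ij}\ln f)^2 ,$$
and it extends to products of groups. Apply it to $f(R)=p_t(RY|x)$, integrate over $Y$ with respect to Lebesgue measure, and average over $x$. With (11) we get
$$H(RY|G_t)-H(Y|G_t)\le\frac{2\eta^2N\,\mathbb E\|S_t\|_{\rm HS}^2}{\eta^{3/2}n-2}\le{\rm const}\cdot\frac{\sqrt\eta}{t_0}\,n . \tag{12}$$

*Step 3: the entropy after mixing.* Conditioning on $X_t$ and reducing the noise covariance to $\sigma_0^2$ can only lower $H(RY|G_t)$. The bins then become independent.

In a full bin $I$, let $z_I$ be the $k\times K$ block of $z_t$, and put $\Sigma_I=z_I^Tz_I/k$. The rotated block has the law of $\sqrt k\,Q\,\Sigma_I^{1/2}$, where $Q$ is the polar factor of a standard Gaussian $k\times K$ matrix $W$. It has the same mean and covariance as $W\Sigma_I^{1/2}$, and
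$$\mathbb E\|W-\sqrt k\,Q\|_{\rm HS}^2\le k^{-1}\,\mathbb E\|W^TW-k\|_{\rm HS}^2=K(K+1).$$
After the noise is added, convexity bounds the relative entropy of the rotated block with respect to the Gaussian one by $K(K+1)\|\Sigma_I\|/2\sigma_0^2$. Since the moments agree, this relative entropy is the difference of the two entropies. Its expectation is bounded as $N\to\infty$.

Outside the full bins we keep only the entropy of the noise. We have $\Sigma_I\to\nu_*(I)/\mu_*(I)$, so Fatou's lemma and $\sigma_0\le\sigma$ give
$$\liminf\frac{H(RY|G_t)}n\ge\frac K2\ln(2\pi e\sigma_0^2)+\frac12\sum_{\mu_*(I)>\eta^{3/2}}\mu_*(I)\,\ln\det\Big(1+\frac{\nu_*(I)}{\sigma^2\mu_*(I)}\Big).$$
By Jensen's inequality, each summand is at least $\int_I\ln\det(1+h_*/\sigma^2)\,d\mu_*$. The omitted bins have total mass $O(\sqrt\eta)$, and $h_*(0)=0$. Letting $\eta\to0$ and using (11) and (12), we find
$$\liminf\frac{H(Y|G)}n\ge\frac K2\ln(2\pi e\sigma_0^2)+\frac12\int\ln\det(1+h_*/\sigma^2)\,d\mu_* .$$
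Finally let $t_0\to0$. The integrand is a nonnegative continuous function of $h_*$, so Lemma 1 gives the lower bound in (8). ∎

## 4 Iterative learning

We return to $K=1$, and suppose that a fraction $q\in(0,1]$ of the labels is used. For Section 5 we also let the student observe $\sqrt r\,z+\Gamma$, with $r\ge0$. The actual task has $r=0$.

Consider first one standard Gaussian field $Z$. We call $\Omega$ an *estimate at level $v$* if $\Omega$ and $Z-\Omega$ are independent centred Gaussians with variances $1-v$ and $v$. Let the observation $o$ consist of $\sqrt rZ$ plus standard noise and, with probability $q$, of $\operatorname{sign}Z$. The Gaussian observation reduces the variance to $v'=v/(1+rv)$. The sign reduces it further by $v'A(v')$ on average. Hence
$$\mathbb E\operatorname{Var}(Z\mid\Omega,o)=v\,(1-a(v)),\qquad a(v)=1-\frac{1-qA(v')}{1+rv}. \tag{13}$$
Let $v_{q,r}$ be the solution of (5) for this $a$.

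### 4.1 The iteration

Start with $\omega^0=0\in\mathbb R^n$ and $v_0=1$. Given numbers $v_k$ and polynomials $P_k$, set
$$b^k_i=\omega^k_i+\frac{\mathbb E_{v_k}[Z\mid\Omega=\omega_i^k,\,o=o_i]-\omega^k_i}{a(v_k)},\qquad \omega^{k+1}=P_k(G)\,b^k . \tag{14}$$
The first map is Lipschitz in $\omega_i^k$. For $r=0$ it leaves unlabelled entries unchanged, and adds to labelled entries a multiple of $y_i(\varphi/\Phi)(y_i\omega_i^k/\sqrt{v_k})$.

**Lemma 2.** *For each $\delta>0$ there is a finite iteration (14) for which the empirical law of the final triples $(z_i,\omega_i,o_i)$ converges, with second moments, to that of $(Z,\Omega,o)$ at a level within $\delta$ of $v_{q,r}$.*

*Proof.* The law of $(G,z)$ is invariant under $(G,z)\to(RGR^T,Rz)$. We may thus write $G=U\Delta U^T$ and $z=Uw$, with $\Delta$ diagonal and $U$ a Haar matrix independent of $(\Delta,w)$.

We reveal $U$ by one multiplication with $U$ or $U^T$ at a time. Given the products already revealed, $U$ remains a uniform isometry between the orthogonal complements. Suppose a known vector $x$ has $|x|^2/n\to s^2$ and has overlaps $o(n)$ with all revealed vectors on its side. Its image is then $sg+o(\sqrt n)$, with a fresh standard Gaussian vector $g$. If $s=0$, we reveal nothing and replace $x$ by zero. This changes later iterates by $o(\sqrt n)$, and keeps the limiting Gram matrix of the revealed vectors nonsingular.

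We shall choose each $P_k$ with $\int P_k\,d\mu=0$. Put $e^k=b^k-z$. The induction hypothesis has two parts. First, the rows of $(z,\omega^0,\dots,\omega^k)$ converge empirically to a centred Gaussian vector $(Z,\Omega_0,\dots,\Omega_k)$. This vector is independent of the observation noise and of the choice of labelled entries, and $\Omega_j$ is at level $v_j$. Second, for $i,j<k$ and every polynomial $F$,
$$\frac1n\,z^TF(G)e^j\to0,\qquad \frac1n\,(e^i)^TF(G)e^j\to\mathbb E[E_iE_j]\int F\,d\mu , \tag{15}$$
where $E_j$ is the limit variable of $e^j$. For $k=0$ this is clear.

By (13), for $j\le k$ the variable $E_j$ is uncorrelated with $Z$ and $\Omega_j$, and
$$\mathbb EE_j^2=\frac1{\Lambda(v_j)},\qquad\Lambda(v):=\frac{a(v)}{v(1-a(v))}.$$
Now $E_j$ depends on the Gaussian vector only through $(Z,\Omega_j)$. By Gaussian regression it is therefore uncorrelated with all of $\Omega_0,\dots,\Omega_k$.

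Subtract from $e^k$ its limiting projection on the earlier $e^j$, and apply $U^T$ to the remainder. It follows that $U^Te^k$ is a combination of the earlier $U^Te^j$ and a fresh Gaussian vector, up to $o(\sqrt n)$. This extends (15) to $i,j\le k$.

Next consider $U^T\omega^{k+1}=P_k(\Delta)(w+U^Te^k)$. By (15) and $\int P_k\,d\mu=0$, it is asymptotically orthogonal to all $U^Te^j$. Its overlaps with $w$ and the $U^T\omega^j$ converge. Subtract its projection on these vectors and apply $U$. This gives joint Gaussianity at step $k+1$, with
$$\mathbb EZ\Omega_{k+1}=\int P_k\,d\nu,\qquad \mathbb E\Omega_{k+1}^2=\int P_k^2\,\Big(d\nu+\frac{d\mu}{\Lambda}\Big),\qquad\Lambda=\Lambda(v_k). \tag{16}$$

To choose $P_k$, consider the bounded function
$$F=1-\frac1{(1+\Lambda h)(1-\psi(\Lambda))},$$
redefined as $1$ on a $\mu$-null set carrying $\nu_{\rm sing}$. It satisfies $\int F\,d\mu=0$, and makes both integrals in (16) equal to $1-V(\Lambda)>0$. Approximate $F$ by a polynomial in $L^2(\mu+\nu)$, subtract the $\mu$-mean, and rescale so that the two integrals agree. Then $\Omega_{k+1}$ is an estimate at a level $v_{k+1}$ arbitrarily close to $V(\Lambda(v_k))$. This closes the induction.

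It remains to study the continuous map $v\mapsto V(\Lambda(v))$. Write $M$ for the mean-square error (13), so that $\Lambda(v)=1/M-1/v$. The estimate $\Omega$ is a Gaussian observation of $Z$ with signal-to-noise ratio $1/v-1$. By [18],
$$\frac{dM}{d(1/v)}=-\mathbb E\big[\operatorname{Var}(Z\mid\Omega,o)^2\big]\le-M^2 .$$
Hence $\Lambda(v)$ is nonincreasing, and the map is nondecreasing. Its fixed points are the solutions of (5). Its iterates from $1$ therefore decrease to $v_{q,r}$. ∎

Take $r=0$ and $q<1$, with entry $n$ unlabelled. The unlabelled entries are exchangeable, so $(z_n,\omega_n)$ converges in law to $(Z,\Omega)$. At level $v$, the error of $\operatorname{sign}\omega_n$ thus tends to $\pi^{-1}\arcsin\sqrt v$.

### 4.2 Reduction to a perceptron

So far the test pattern $\xi=\xi^n$ takes part in the iteration, and the parameters depend on the task. We now remove both features, for $r=0$.

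Break the iteration into multiplications by $G$, linear combinations and entrywise maps. Run it also on the matrix $X'$ of the first $n-1$ patterns. If $x^1,\dots,x^l$ are the vectors that get multiplied by the overlap matrix in this shorter run, put $J_j=X'^Tx^j/N$. These vectors are bounded in probability. Put $g=X'\xi/N$.

We claim that every vector of the full run has the form
$$\Big(x+\sum_j(J_j\cdot\xi)\,M_j\,g,\ \ \sum_jc_j\,J_j\cdot\xi\Big)+o(1) \tag{17}$$
in Euclidean norm. Here $x$ is the corresponding vector of the shorter run. The matrices $M_j$ and numbers $c_j$ are independent of $\xi$ and bounded in probability, the matrices in operator norm.

Linear combinations preserve this form. Multiplication by $G$ preserves it in the first $n-1$ entries. In the last entry it produces $g\cdot x$, which is one of the $J_j\cdot\xi$, and coefficients $g^TM_jg$ and $|\xi|^2/N$. These coefficients have variance $O(1/N)$ over $\xi$, so they may be replaced by their means.

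The entrywise maps have bounded first and second derivatives. Given $X'$ and the labels, each entry of $M_jg$ is Gaussian with variance $O(1/N)$, so $\|M_jg\|_4\to0$. Taylor's formula then preserves (17) as well.

Consequently $\omega_n=\big(\sum_jc_jJ_j\big)\cdot\xi+o(1)$. The finitely many parameters of (14) can be made rational with an arbitrarily small change of $\omega/\sqrt n$ in norm. By exchangeability, $\omega_n$ then also changes little in probability. The bounded coefficients $c_j$ can be rounded to a finite rational net. Since $\Omega$ has no atom at zero, these changes hardly affect the error.

We have thus obtained a countable list of perceptron learning rules, independent of the task. Each is specified by rational parameters, rational $c_j$, and a rational fraction of labels to ignore. For every task and $\delta>0$, some fixed finite part of the list contains a rule with error at most $\epsilon(\alpha,\beta)+\delta$, with probability at least $1-\delta$ for large $N$. Ignoring a small fraction of the labels ensures $q<1$ when $\beta=0$.

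The universal algorithm sets aside $\lfloor\sqrt N\rfloor$ labelled examples. On the remaining patterns it runs those of the first $N$ rules that have at most $N$ elementary steps. It returns the perceptron with the fewest mistakes on the examples set aside. By Hoeffding's inequality and a union bound, this choice loses $o(1)$. Its limiting error is therefore at most $\epsilon(\alpha,\beta)$.

## 5 Bayesian learning

### 5.1 Relation to the iterative case

We now show that the Bayes student cannot improve on the iteration. Let
$$H_j=H(y_{j+1}\mid y_1,\dots,y_j,G),\qquad \mathcal L(v)=\mathbb E\,H_{\rm b}\big(\Phi(\Omega/\sqrt v)\big),$$
where $H_{\rm b}$ is the binary entropy. By exchangeability, $H_j$ is nonincreasing in $j$. Regard $\Omega$ as Brownian motion at time $1-v$. Then $\Phi(\Omega/\sqrt v)$ is a martingale, and Itô's formula gives $\mathcal L'(v)=A(v)/2v$.

Lemma 2 yields two upper bounds:
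$$\limsup H_{\lfloor qn\rfloor}\le\mathcal L(v_{q,0})\qquad(0<q<1), \tag{18}$$
$$\limsup\frac1n\,\mathbb E\big|z-\mathbb E[z\mid y,G,\sqrt rz+\Gamma]\big|^2\le M_r:=v_{1,r}\big(1-a(v_{1,r})\big). \tag{19}$$
For (18), use the logarithmic loss of the prediction $\Phi(\omega_i/\sqrt v)$, clipped slightly away from $0$ and $1$. For (19), use the scalar posterior mean, truncated at a large constant.

We integrate these bounds. Define
$$\mathcal F=q\,\mathcal L\Big(\frac v{1+rv}\Big)+\frac12\ln\frac{1+rv}{1+\Lambda v}+\frac12\int\ln(1+\Lambda h)\,d\mu .$$
Differentiation gives
$$2v\,\partial_v\mathcal F=a(v)-\frac{\Lambda v}{1+\Lambda v},\qquad 2\Lambda\,\partial_\Lambda\mathcal F=\psi(\Lambda)-\frac{\Lambda v}{1+\Lambda v},\qquad 2\,\partial_r\mathcal F=v(1-a(v)).$$
The first two expressions vanish at the solution of (5). That solution is differentiable in $(q,r)$ by the implicit function theorem. Let $\mathcal F(q,r)$ be the value there. As $q\to0$ with $r=0$, both $\Lambda$ and $\mathcal F$ tend to $0$. Hence
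$$\mathcal F(1,R)=\int_0^1\mathcal L(v_{q,0})\,dq+\frac12\int_0^RM_r\,dr . \tag{20}$$

At $(q,r)=(1,R)$, equations (5) and (13) give $1-R/\Lambda=A(v')/\psi(\Lambda)$, with $v'\le1/R$. Thus $\Lambda\ge R$, and $\Lambda/R\to1$ as $R\to\infty$. It follows that
$$\mathcal F(1,R)-\frac12\int\ln(1+Rh)\,d\mu\ \le\ \mathcal L(v')+\frac12\ln\frac\Lambda R\ \longrightarrow\ 0 . \tag{21}$$

On the other hand, put $Y=\sqrt Rz+\Gamma$. The chain rule gives
$$I(z;Y\mid G)\le H(y\mid G)+I(z;Y\mid y,G).$$
By Theorem 2, the left side is $\frac n2\int\ln(1+Rh)\,d\mu+o(n)$. By the I–MMSE identity [18], the last term is half the integral, over $0\le r\le R$, of the total mean-square error appearing in (19). Combine (19)–(21) and let $R\to\infty$. The result is
$$\liminf\frac1n\sum_{j<n}H_j\ge\int_0^1\mathcal L(v_{q,0})\,dq . \tag{22}$$

It follows that $H_j\to\mathcal L(v_{q,0})$ whenever $j/n\to q\in(0,1)$. Indeed, by monotonicity a deficit at $q$ would persist on an interval to its right. Together with (18), this would contradict (22).

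Let $\beta>0$, so that $q=\alpha/\gamma<1$. Let $\pi_*$ be the Bayes probability of $y_n=1$, and let $\hat\pi$ be the clipped prediction of the iteration. The expected logarithmic loss of $\hat\pi$ equals $H_p+\mathbb ED(\pi_*\|\hat\pi)$. Hence $\limsup\mathbb ED(\pi_*\|\hat\pi)$ can be made arbitrarily small. By Pinsker's inequality, the excess classification error of $\hat\pi$ is at most
$$2\,\mathbb E|\pi_*-\hat\pi|\le\sqrt{2\,\mathbb ED(\pi_*\|\hat\pi)} . \tag{23}$$
This proves (7) for $\beta>0$.

For $\beta=0$, give the student $\delta N$ extra unlabelled patterns. This shows $\liminf\epsilon^{\rm opt}_N\ge\epsilon(\alpha,\delta)$, and by Lemma 1 we may let $\delta\to0$. Section 4 supplies the matching upper bound and the algorithm. Theorem 1 is proved. ∎

### 5.2 Multilayer teachers

Let the teacher now have $K$ hidden units, with labels $y_i=f(z_i,\theta_i)\in\{\pm1\}$. Here $f$ is any fixed measurable function, and the $\theta_i$ are i.i.d. noise variables. We write $\epsilon^{\rm opt}_N(p)$ for the optimal equivariant error with $p$ labels among $n$ patterns.

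**Theorem 3.** *For each $\delta>0$ there are $\kappa$ as in Theorem 2 and $\eta\in(0,\frac12)$ with the following property. Consider the Bayesian student who takes $\mathcal N_\kappa$ as the prior of the fields, and assumes that the outputs of $f$ are flipped independently with probability $\eta$. Its errors $\epsilon_N^\kappa(p)\ge\epsilon_N^{\rm opt}(p)$ satisfy*
$$\limsup\frac1n\sum_{p<n}\big[\epsilon^\kappa_N(p)-\epsilon^{\rm opt}_N(p)\big]\le\delta .$$

Thus, averaged over the number of labels, no equivariant network improves on a Gaussian prior for the hidden fields whose kernel is built from $h(G)$.

*Proof.* Put $y'_i=f(Y_i,\theta_i)$, with $Y$ as in Theorem 2. Approximating $f$ in $L^1$ by functions continuous in the first argument shows that $\mathbb P(y_i'\ne y_i)\to0$ as $\sigma\to0$. Choose $\sigma$ so that this probability is at most $\eta$.

Let $Q$ and $Q_\eta$ be the student's laws of the labels before and after flipping. The probability $Q_\eta(y)$ is at least $Q(y')$ times the probability of flipping $y'$ into $y$. Also $H(y'|y)\le nH_{\rm b}(\eta)$. Therefore
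$$-\mathbb E\ln Q_\eta(y)\le-\mathbb E\ln Q(y')+nH_{\rm b}(\eta),\qquad H(y|G)\ge H(y'|G)-nH_{\rm b}(\eta).$$
By data processing,
$$\mathbb ED\big({\rm Law}(y|G)\,\|\,Q_\eta\big)\le\mathbb ED\big({\rm Law}(Y|G)\,\|\,\mathcal N_\kappa\big)+2nH_{\rm b}(\eta).$$
By (9), the right side can be made an arbitrarily small multiple of $n$. The left side is the sum over $p$ of the relative entropies of the successive predictions. Apply (23) and Jensen's inequality. ∎

### 5.3 Known and unknown structure

We specialize Theorem 1. On $\mathcal O$, the imaginary and real parts of (2) give
$$\gamma\int\frac{\lambda^2\,\rho(d\lambda)}{|1+\gamma\lambda m|^2}=\frac1{|m|^2},\qquad\int\frac{\lambda\,\rho(d\lambda)}{|1+\gamma\lambda m|^2}=s . \tag{24}$$

**Unstructured teacher.** Normalize $\int\lambda\,d\rho=1$. A teacher with uniformly random direction has $\tau=\lambda\rho$, so $h(s)=s$. Evaluate (2) at $\zeta=-1/\Lambda$ and put $\ell=\gamma m$. Then (5) becomes
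$$v=\int\frac{\lambda\,\rho(d\lambda)}{1+\ell\lambda},\qquad\alpha A(v)=\ell v . \tag{25}$$
This does not depend on $\beta$. It is the curve of Bayes learning with the uniform prior, since that rule is both equivariant and optimal here. For $\rho=\delta_1$ it is the Opper–Haussler equation $\alpha A(v)=1-v$.

**Two segments.** The model of [1], with pattern correlation $0<|c_p|<1$ and teacher correlation $|c_t|<1$, has eigenvalues $\lambda_\pm=1\pm c_p$. Their $\rho$-weights are $\frac12$, and their $\tau$-weights are $f_\pm/2$, where
$$f_\pm=1\pm\frac{c_p+c_t}{1+c_pc_t}.$$
A student who is told the teacher's covariance can rescale the inputs to make the teacher isotropic. That student obtains (25) with eigenvalues $f_\pm$.

The uninformed student reaches the same curve as $\beta\to\infty$. To see this, put $b_\pm=(2\gamma)^{-1}|1+\gamma\lambda_\pm m|^{-2}$. Then (3) and (24) read
$$h/\gamma=\sum f_\pm b_\pm,\qquad \sum\lambda_\pm^2b_\pm=|\gamma m|^{-2},\qquad\sum\lambda_\pm b_\pm=s/\gamma .$$
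For large $\gamma$, the positive values of $s/\gamma$ lie near $\lambda_+$ and $\lambda_-$, in equal proportions. So one $b_j$ is bounded below. This forces $\gamma m\to-1/\lambda_j$, and the other $b$ tends to zero. The three identities then give $b_j\to1$, $s/\gamma\to\lambda_j$ and $h/\gamma\to f_j$. With $\ell=\gamma\Lambda$, equations (5) tend to (25) with eigenvalues $f_\pm$.

**Many examples.** For every $(\rho,\tau)$, if $\alpha\to\infty$ and $\beta=o(\alpha^2)$, then
$$\alpha\,\epsilon(\alpha,\beta)\to\frac1{\pi A_*}\approx0.442 . \tag{26}$$
Indeed, for $\gamma>4$ the first identity in (24) forces $\gamma|m|<2/c$. Hence $h\ge(1+2c'/c)^{-2}$ on $\mathcal O$, a set of mass $1/\gamma$. Since $\alpha A(v)=\gamma\psi\le1$, we have $\sqrt v=O(1/\alpha)$. Then
$$\Lambda\ge\frac\psi v=\frac{\alpha A(v)}{\gamma v}\ge{\rm const}\cdot\frac{\alpha^2}\gamma\to\infty .$$
So $\alpha A(v)=\gamma\psi\to1$, which is (26).

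This includes the two-segment model with $c_t=1$. There an informed student works in $N/2$ dimensions and achieves $0.221/\alpha$. An equivariant student gains no part of this factor two as long as $\beta=o(\alpha^2)$.

### 5.4 The least favourable structure

Let $\epsilon_N^{\rm mm}$ be the infimum, over all students, of the supremum of the error over all positive definite $C$ and all $B\ne0$. Neither equivariance nor a bound on the condition number is assumed.

**Theorem 4.** *If $\gamma\le1$, then $\epsilon_N^{\rm mm}\to\frac12$. If $\gamma>1$, then $\epsilon_N^{\rm mm}\to\pi^{-1}\arcsin\sqrt v$, where $v\in(0,1)$ is the unique solution of*
$$\alpha A(v)\,(1-v/\gamma)=1-v . \tag{27}$$
*For $\gamma>1$, a least favourable task has pattern variance $1-1/\gamma$ along the teacher and $1$ in all orthogonal directions.*

*Proof.* Preceding any student by a Haar rotation makes it equivariant without increasing its worst-case error. So Theorem 1 gives a lower bound for each choice of $(\rho,\tau)$. Take $\rho=\delta_1$ and $\tau=\delta_\lambda$, for which $h=|1+\gamma\lambda m|^{-2}$.

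If $\gamma\le1$, let $\lambda\to0$. Then $h\to1$ almost everywhere for $\mu$, so $v\to1$ and the lower bound tends to $\frac12$. Random guessing attains this value.

If $\gamma>1$, take $\lambda=1-1/\gamma$. By (24), $1+2\gamma\operatorname{Re}m+\gamma(\gamma-1)|m|^2=0$, and so $|1+(\gamma-1)m|^2=1/\gamma$. Thus $h=\gamma$ on a set of mass $1/\gamma$, and $h=0$ elsewhere. Then $\psi=\Lambda/(1+\gamma\Lambda)$, and (5) reduces to (27).

For the upper bound, run (14) with $G$ replaced by the projection $\Pi$ on the column space of $X$. The law of $(\Pi,z)$ is rotation invariant and is the same for all $(C,B)$. Its spectral measures tend to $\mu=(1-1/\gamma)\delta_0+\gamma^{-1}\delta_1$ and $\nu=\delta_1$, which give the same law of $h=d\nu/d\mu$. The proof of Lemma 2 used only rotation invariance, boundedness of the matrix and these limits. Hence the iteration approaches the error given by (27), uniformly in $(C,B)$. For $\beta=0$ we again ignore a small fraction of the labels. ∎

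For $\beta=0$, equation (27) reads
$$\alpha=\frac{1-v}{A(v)}+v,\qquad v=\sin^2(\pi\epsilon).$$
The first term is the Opper–Haussler load, which suffices when $C$ is known and the patterns can be whitened. The second term is the exact price of not knowing $C$.

## 6 Conclusions

We have determined how much of an unknown spatial structure a student can exploit. The optimal learning curve depends on the task only through the law of the function $h$ in (3). It is reached by an efficiently computed perceptron, so hidden layers give an equivariant student no advantage on these tasks.

In [1], opposite correlations of patterns and teacher were found to be difficult for particular learning rules. Theorem 4 shows that a teacher pointing in a direction of reduced variance is in fact a hardest case, even for the best algorithm.

Two restrictions remain. For multilayer teachers we have identified an optimal student, but have neither evaluated its error nor shown it to be efficient. Also, the lower bounds use Gaussian patterns. Binary patterns distinguish a basis, which a student might be able to detect.
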